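\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calC{\mathcal{C}}
\def\calG{\mathcal{G}}
\def\calM{\mathcal{M}}
\def\calW{\mathcal{W}}
\def\bI{\boldsymbol{I}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}}
\def\eps{\varepsilon}

\begin{document}

\title{Distributionally Robust Martingale Optimal Transport\\ without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
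We consider the largest expected payoff of a $d$-step martingale whose marginals are within total Wasserstein distance $\eps$ of given compactly supported laws. Zhou, Blanchet and Glynn showed that a finite linear program, built from $n$ samples of each law, approximates this value with error $O(n^{-1/2})$. Their proof establishes strong duality and then bounds the dual variables. We give a short primal proof, which uses only concavity of the value in $\eps$, randomized rounding and the Doob decomposition. The discretization constant becomes polynomial in $d$ instead of exponential, and the supports need not grow strictly.
\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) bounds the price of a path-dependent option by optimizing over all martingales with given marginals \cite{BHLP13}. It is awkward to estimate from data, because empirical marginals are seldom the marginals of any martingale. Zhou, Blanchet and Glynn \cite{ZBG21} addressed this by letting the marginals move a total distance $\eps$. They called the resulting problem $\eps$-distributionally robust MOT ($\eps$-DRMOT), and proved that its value can be computed from samples at the rate $n^{-1/2}$, for any number of periods.

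The purpose of this paper is to prove that result more simply. Sampling and discretization each change the set of admissible models by no more than a small change of $\eps$ would, up to a small displacement of the paths. The value is a bounded concave function of $\eps$, so the effect of such a change is controlled by the slope of a chord.

\subsection{The mathematical formulation}

Let $\Omega=\Omega_1\times\cdots\times\Omega_d\subseteq\RR^d$, and write $\bx_{1:k}=(x_1,\dots,x_k)$. For $h\ge0$, an integrable random vector $\bX=(X_1,\dots,X_d)$ is an \emph{$h$-martingale} if
\[
\bigl|\EE[X_{k+1}\mid \bX_{1:k}]-X_k\bigr|\le h\quad\text{a.s.},\qquad 1\le k<d .
\]
By the tower property, it is enough to check this in any filtration to which $\bX$ is adapted. Let $\calM(\Omega)$ be the set of laws of $\Omega$-valued martingales (the case $h=0$). It is convex, being defined by the linear equations $\EE_\pi[g(\bX_{1:k})(X_{k+1}-X_k)]=0$ for bounded Borel $g$.

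Let $\calW$ be the Wasserstein distance of order one for the $\ell_1$ norm. For a law $\pi$ with marginals $\pi_i$ and a tuple $\bnu=(\nu_1,\dots,\nu_d)$ of integrable laws on $\RR$, put
\[
\rho_{\bnu}(\pi)=\sum_{i=1}^d\calW(\pi_i,\nu_i).
\]
In \cite{ZBG21} the misfit of $\pi$ is written as $\inf\calW(\pi,\pi')$, over all $\pi'$ with marginals $\bnu$. This is the same number. Indeed, a coupling of $\pi$ and $\pi'$ couples each $\pi_i$ with $\nu_i$, so it costs at least $\rho_{\bnu}(\pi)$. Equality is reached by drawing $\bX\sim\pi$ and moving each $X_i$ with the kernel of an optimal coupling of $\pi_i$ and $\nu_i$.

Fix benchmark marginals $\bmu=(\mu_1,\dots,\mu_d)$ and a payoff $f$. Let $\widehat\mu_i$ be the empirical law of $n$ independent samples $X_i^{(1)},\dots,X_i^{(n)}$ from $\mu_i$. We abbreviate $\rho=\rho_{\bmu}$ and $\rho_n=\rho_{\widehat\bmu}$, and apply these to random vectors through their laws. The $\eps$-DRMOT value and its empirical version are
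\begin{align*}
I(\eps)&=\sup\{\EE_\pi[f(\bX)]:\pi\in\calM(\Omega),\ \rho(\pi)\le\eps\},\\
I_n(\eps)&=\sup\{\EE_\pi[f(\bX)]:\pi\in\calM(\Omega),\ \rho_n(\pi)\le\eps\},
\end{align*}
with $\sup\varnothing=-\infty$. Set $\Delta_n=\sum_i\calW(\mu_i,\widehat\mu_i)$. The triangle inequality gives
\begin{equation}\label{eq.triangle}
|\rho(\pi)-\rho_n(\pi)|\le\Delta_n,\qquad |\rho_{\bnu}(\bX)-\rho_{\bnu}(\bY)|\le\EE\|\bX-\bY\|_1 .
\end{equation}

\subsection{The main goal and the contributions}

The main result of \cite{ZBG21} is the approximation of $I(\eps)$ by a finite linear program (LP) with error $O(n^{-1/2})$. It consists of a sampling estimate and a discretization estimate, Theorems 2 and 4 of that paper. The original proof derives a dual problem from Sion's minimax theorem, bounds the multiplier of the Wasserstein constraint, and exchanges the marginals one at a time. It then bounds the trading strategies by induction over the dates, and uses a second duality theorem for $h$-martingales. We need none of these steps. Our route is as follows.

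A) Concavity gives an explicit Lipschitz bound in the radius (Lemma \ref{lemma.concave}).

B) The empirical value lies between $I(\eps-\Delta_n)$ and $I(\eps+\Delta_n)$. Together with A), this proves the sampling estimate (Theorem \ref{thm.sample}).

C) Rounding turns a martingale into a nearby $h$-martingale on a grid, and one explicit formula turns an $h$-martingale into a nearby martingale in $\Omega$. Together with A), this proves the discretization estimate for the same LP as in \cite{ZBG21} (Theorem \ref{thm.lp}). The main result follows (Corollary \ref{cor.main}).

D) As a complement, the same argument gives the two parallel estimates of \cite{ZBG21} for non-compact marginals, where the models are confined to a box (Theorem \ref{thm.noncompact}). The further claim made there, on the error caused by this confinement, does not hold as stated (Proposition \ref{prop.counter}).

\subsection{Related literature}

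The problem, the LP and the rate are due to \cite{ZBG21}, and we know of no other proof of the rate. Two of our ingredients also appear in that paper. Concavity in $\eps$ is its Proposition 1, where it serves to prove continuity. The grid measure in its Lemma 2, analyzed there by direct summation, is the law of the rounding used below. This rounding is also the basic operation of dual quantization \cite{PW12}. Linear programs over approximate martingales were studied earlier by Guo and Ob\l\'oj \cite{GO19}. Chen, Xu and Zhang \cite{CXZ26} recently obtained stability estimates for a different relaxation, with two dates, an entropy term and a Wasserstein penalty.

Mixing with a strictly feasible point is a classical source of error bounds in convex programming \cite{Rob75}. For Wasserstein balls without a martingale constraint, \cite[Section 6.6]{Guo26} obtains stability in the radius by mixing with the center, and deduces stability in the center. Steps A) and B) are of the same kind, with a martingale supplied by Strassen's theorem as the strictly feasible point.

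The correction of an approximate martingale is a recurring step in the stability theory of MOT. For two dates, see \cite{Wie19,MW26} when the marginals must be preserved, and \cite{BWZZ24} when they are free. Contraction toward a barycenter is used to gain room in \cite{BJMP21}. Here only the domain must be preserved, and the Doob decomposition followed by a contraction is enough. Finally, Proposition \ref{prop.counter} adapts a familiar example of mass escaping to infinity in a Wasserstein ball; see \cite{KMNS19}.

\subsection{Organization}

Section \ref{sect.compact} states the results in A)--C), and Section \ref{sect.noncompact} those in D). Sections \ref{sect.proof_sample} and \ref{sect.proof_lp} contain the whole proof of the main result, each theorem being followed by its supporting lemmas. Section \ref{sect.proof_noncompact} proves the statements in D).

\section{Distributionally Robust MOT: Compact Domains}\label{sect.compact}

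We fix $\eps>0$ and make two assumptions in this section.

\begin{assumption}\label{aspn.order}
The $\mu_i$ are integrable and increase in convex order: $\int\phi\,d\mu_i\le\int\phi\,d\mu_{i+1}$ for all $i<d$ and all convex $\phi$ of linear growth.
\end{assumption}

Strassen's theorem \cite{Str65} states that there is then a martingale law with marginals $\bmu$. We fix one and call it $\pi^0$.

\begin{assumption}\label{aspn.compact}
Each $\Omega_i=[a_i,b_i]$ is a compact interval carrying $\mu_i$. The payoff $f$ is Borel, and $|f|\le D$ on $\Omega$.
\end{assumption}

We write $l=\max_i(b_i-a_i)$.

\subsection{Continuity in the Relaxation Parameter}

\begin{lemma}\label{lemma.concave}
Let $\calC$ be a convex set of laws on a compact set on which $f$ is bounded, and let $V(s)=\sup\{\EE_\pi[f(\bX)]:\pi\in\calC,\ \rho_{\bnu}(\pi)\le s\}$. If $0\le r<\eps$, $V(r)\ge-D$ and $V(\eps)\le D$, then
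\[
|V(s)-V(\eps)|\le\frac{2D}{\eps-r}\,|s-\eps|\qquad\text{for all }s\ge r .
\]
\end{lemma}

The proof is in Section \ref{sect.support_sample}.

\subsection{Sample Complexity}

The samples enter our estimates only through $\Delta_n$, for which there is a standard bound. For $\delta\in(0,1)$ put
\[
n_0(\eps,\delta)=2d^2l^2\eps^{-2}\log(2d/\delta).
\]

\begin{lemma}\label{lemma.dkw}
Under Assumption \ref{aspn.compact}, $\Delta_n\le dl\sqrt{\log(2d/\delta)/(2n)}$ with probability at least $1-\delta$. This bound is at most $\eps/2$ when $n\ge n_0(\eps,\delta)$.
\end{lemma}

\begin{theorem}\label{thm.sample}
Let Assumptions \ref{aspn.order} and \ref{aspn.compact} hold. If $\Delta_n\le\eps$, then $I_n(\eps)$ is feasible and
\begin{equation}\label{eq.sample}
|I_n(\eps)-I(\eps)|\le\frac{2D}{\eps}\,\Delta_n .
\end{equation}
In particular, for $n\ge n_0(\eps,\delta)$, with probability at least $1-\delta$,
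\[
|I_n(\eps)-I(\eps)|\le\frac{dDl}{\eps}\sqrt{\frac{2\log(2d/\delta)}{n}} .
\]
\end{theorem}

The proof is in Section \ref{sect.proof_sample}. The statements in \cite{ZBG21} involve two unspecified concentration constants $C_1,C_2$, which depend on the size of the supports. For $C_1=2$ and $C_2=1/(2l^2)$, the threshold $N(\eps,\delta)$ of that paper equals $n_0(\eps,\delta)$. Theorem \ref{thm.sample} then gives its Theorem 2 with a smaller error and a smaller sample size. Since \eqref{eq.sample} is deterministic, it can equally be combined with any other tail bound for $\Delta_n$.

\begin{remark}
The proof of \eqref{eq.sample} is unchanged for compact sets $\Omega_i\subset\RR^k$. For $k\ge3$, \cite[Theorem 2]{FG15} gives $\PP(\calW(\mu_i,\widehat\mu_i)>t)\le Ce^{-C'nt^k}$ with $C,C'>0$ independent of $n$ and $t$. This yields the rate $n^{-1/k}$ of \cite[Theorem 3]{ZBG21}. For $k=2$ the inequality of \cite{FG15} has a logarithmic correction, which is omitted in \cite{ZBG21} and which our bound inherits.
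\end{remark}

\subsection{Reduction to a Finite Linear Program}

For an integer $N\ge1$, let $h=l/N$, and let $\Omega^{(N)}$ be the product of the grids
\[
\Omega_i^{(N)}=\{a_i+j(b_i-a_i)/N:0\le j\le N\}.
\]
The discrete problem of \cite{ZBG21} is
\[
I_{n,N}(r,h)=\sup\bigl\{\EE[f(\bY)]:\bY\text{ is an $h$-martingale in }\Omega^{(N)},\ \rho_n(\bY)\le r\bigr\}.
\]
This is a finite LP. As variables one can take the law $p$ of $\bY$ and a coupling $q_i$ of its $i$-th marginal with $\widehat\mu_i$ for each $i$, which makes at most $(N+1)^d+dn(N+1)$ numbers. The remaining constraints are $\sum_i\int|y-x|\,dq_i\le r$ and, for every $k<d$ and every grid path $\mathbf u$ of length $k$,
\[
\Bigl|\sum_{\by:\,\by_{1:k}=\mathbf u}(y_{k+1}-y_k)\,p(\by)\Bigr|\le h\sum_{\by:\,\by_{1:k}=\mathbf u}p(\by).
\]

\begin{assumption}\label{aspn.room}
There are $x_*\in\RR$ and $\tau\in(0,l]$ such that $[x_*-(i-1)\tau,\ x_*+(i-1)\tau]\subseteq\Omega_i$ for all $i$.
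\end{assumption}

The dispersion assumption of \cite{ZBG21} asks that $a_i-a_{i+1}\ge\tau$ and $b_{i+1}-b_i\ge\tau$. It implies Assumption \ref{aspn.room} with the same $\tau$ and any $x_*\in\Omega_1$. Assumption \ref{aspn.room} also holds whenever $\Omega_1\subseteq\cdots\subseteq\Omega_d$ and $a_1<b_1$: take the midpoint of $\Omega_1$ and $\tau=(b_1-a_1)/(2d)$.

The next two lemmas lead from martingales to the grid and back.

\begin{lemma}[Rounding]\label{lemma.round}
For every martingale $\bX$ in $\Omega$ there is, on an extension of the probability space, an $h$-martingale $\bY$ in $\Omega^{(N)}$ with $\EE\bY=\EE\bX$ and $\EE\|\bY-\bX\|_1\le dh/2$.
\end{lemma}

\begin{lemma}[Repair]\label{lemma.repair}
Under Assumption \ref{aspn.room}, for every $h$-martingale $\bY$ in $\Omega$ there is a martingale $\bZ$ in $\Omega$ with $\|\bZ-\bY\|_1\le dlh/\tau$ a.s.
\end{lemma}

\begin{theorem}\label{thm.lp}
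Let Assumptions \ref{aspn.order}--\ref{aspn.room} hold, and let $f$ be $L$-Lipschitz for the $\ell_1$ norm. Suppose that $\Delta_n\le\eps/2$, which has probability at least $1-\delta$ when $n\ge n_0(\eps,\delta)$. Then, for all $N\ge1$ and $\theta\ge0$,
\begin{equation}\label{eq.lp}
\bigl|I_{n,N}(\eps+\theta,h)-I_n(\eps)\bigr|\le\Bigl(L+\frac{4D}{\eps}\Bigr)\Bigl(\theta+\frac{dlh}{\tau}\Bigr)
\end{equation}
whenever the LP is feasible. It is feasible if $dh\le\eps+2\theta$.
\end{theorem}

The proofs are in Section \ref{sect.proof_lp}. Theorem 4 of \cite{ZBG21} is the case $\theta=l\sqrt d/N$. For $\eps\le dl$, the right side of \eqref{eq.lp} is then at most
\[
\frac{c}{\eps N},\qquad c=l\,(Ldl+4D)\Bigl(\sqrt d+\frac{dl}{\tau}\Bigr).
\]
The constant obtained in \cite{ZBG21} contains the factor $(1+l/\tau)^{d-1}$.

\begin{remark}
Feasibility of the LP and an upper bound on $\eps$ are left implicit in \cite[Theorem 4]{ZBG21}. That statement needs both.

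(i) Let the $\mu_i$ be uniform on concentric intervals $\Omega_i$ with strictly increasing lengths in $[l/2,l]$. The mean distance to $\Omega_i^{(N)}$ under $\mu_i$ is at least $h/8$. Hence every grid law has $\rho_n\ge dh/8-\eps/2$ when $\Delta_n\le\eps/2$. For $d>64$ and small $\eps/h$ this exceeds $\eps+\sqrt d\,h$, and the LP is infeasible.

(ii) For $\eps\ge dl$ the marginal constraint is void, so neither value depends on $\eps$ and larger radii give nothing new. A bound $c/(\eps N)$ for all $\eps$ would force the two values to agree. They differ for $f(\bx)=\operatorname{dist}(x_1,\Omega_1^{(N)})$ in the example of (i).
\end{remark}

The main result needs neither proviso.

\begin{corollary}\label{cor.main}
Let Assumptions \ref{aspn.order}--\ref{aspn.room} hold, and let $f$ be $L$-Lipschitz. For all $\eps>0$, $\delta\in(0,1)$, $n\ge n_0(\eps,\delta)$ and $N\ge\sqrt n$, with probability at least $1-\delta$,
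\[
\Bigl|I_{n,N}\Bigl(\eps+\frac{l\sqrt d}{N},\frac lN\Bigr)-I(\eps)\Bigr|
\le\frac{l}{\sqrt n}\Bigl[\frac{dD}{\eps}\sqrt{2\log(2d/\delta)}+\Bigl(L+\frac{4D}{\eps}\Bigr)\Bigl(\sqrt d+\frac{dl}{\tau}\Bigr)\Bigr].
\]
\end{corollary}

\begin{proof}
Work on the event of Lemma \ref{lemma.dkw}. Since $2\log(2d/\delta)>1$, we have $dh\le dl/\sqrt n\le\eps$, so the LP is feasible. Add \eqref{eq.sample} and \eqref{eq.lp}.
\end{proof}

\section{Distributionally Robust MOT: Non-Compact Domains}\label{sect.noncompact}

This section is not needed for the main result. We keep Assumption \ref{aspn.order} and replace the others by the following.

\begin{assumption}\label{aspn.moment}
Each $\mu_i$ has mean zero, and $\int e^{\gamma x^2}d\mu_i<\infty$ for some $\gamma>0$. The payoff $f$ is $L$-Lipschitz on $\RR^d$.
\end{assumption}

As in \cite[Section 3]{ZBG21}, we now admit only \emph{centered} laws, whose marginals all have mean zero. With this restriction, write $\bI$ for $I$ when $\Omega=\RR^d$, and write $I^R$, $I_n^R$, $I^R_{n,N}$ for $I$, $I_n$, $I_{n,N}$ when $\Omega=\prod_i[-iR,iR]$, $R>0$. Put
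\[
D=|f(\mathbf 0)|+L\Bigl(2\eps+\sum_i\int|x|\,d\mu_i\Bigr),\qquad \kappa(R)=2d\int(|x|-R/2)_+\,d\mu_d .
\]

\begin{theorem}\label{thm.noncompact}
Let Assumptions \ref{aspn.order} and \ref{aspn.moment} hold. If $\kappa(R)\le\eps/4$ and $\Delta_n\le\eps/4$, then
\[
|I_n^R(\eps)-I^R(\eps)|\le\frac{4D}{\eps}\,\Delta_n ,
\]
and the conclusions of Theorem \ref{thm.lp} hold for $I_n^R$ and $I^R_{n,N}$, with $l=2dR$ and $\tau=R$.
\end{theorem}

Since $(|x|-R/2)_+\le|x|e^{\gamma x^2/2}e^{-\gamma R^2/8}$, we have $\kappa(R)=O(e^{-\gamma R^2/8})$. Under Assumption \ref{aspn.moment}, \cite[Theorem 2]{FG15} gives $\PP(\calW(\mu_i,\widehat\mu_i)>t)\le Ce^{-C'nt^2}$ with $C,C'>0$ independent of $n$ and $t$. We thus recover the errors $O(n^{-1/2})$ and $O(R/N)$ of \cite[Theorems 6 and 7]{ZBG21}.

These estimates compare the LP with $I^R(\eps)$. Section 3 of \cite{ZBG21} also asserts, by way of its Lemma 4, that $\bI(\eps)-I^R(\eps)=O(\sqrt{(\log n)/n})$ for a radius $R$ of order $\sqrt{\log n}$. However, laws in a Wasserstein ball do not inherit the tails of its center, and this gap can be of order $1/\sqrt{\log n}$.

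\begin{prop}\label{prop.counter}
Let $d\ge2$, let every $\mu_i$ be uniform on $\{-1,1\}$, and let $f(\bx)=(|x_d|-2)_+$. For $0<\eps\le1$ and $dR>2$,
\[
\bI(\eps)-I^R(\eps)\ge\frac{\eps}{dR-1}.
\]
\end{prop}

\section{Proof of Theorem \ref{thm.sample}}\label{sect.proof_sample}

\begin{proof}[Proof of Theorem \ref{thm.sample}]
By the first inequality in \eqref{eq.triangle},
\begin{equation}\label{eq.sandwich}
I(\eps-\Delta_n)\le I_n(\eps)\le I(\eps+\Delta_n).
\end{equation}
Since $\rho(\pi^0)=0$, we have $I(0)\ge-D$. Lemma \ref{lemma.concave}, with $V=I$ and $r=0$, puts both outer terms within $2D\Delta_n/\eps$ of $I(\eps)$. This proves feasibility and \eqref{eq.sample}. The last assertion follows from Lemma \ref{lemma.dkw}.
\end{proof}

\subsection{Proofs of the Lemmas Supporting Theorem \ref{thm.sample}}\label{sect.support_sample}

\begin{proof}[Proof of Lemma \ref{lemma.concave}]
A mixture of couplings is a coupling of the mixtures, so $\rho_{\bnu}$ is convex. Hence, if $\pi,\pi'$ are admissible for the radii $s,s'$ and $t\in[0,1]$, then $t\pi+(1-t)\pi'$ is admissible for $ts+(1-t)s'$. The objective is linear in $\pi$, so $V$ is concave on $[r,\infty)$, where it is also finite and nondecreasing. The slope $(V(s)-V(\eps))/(s-\eps)$, for $s\ne\eps$, is therefore nonnegative and nonincreasing in $s$. At $s=r$ it is at most $2D/(\eps-r)$.
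\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma.dkw}]
Let $F_i,\widehat F_i$ be the distribution functions of $\mu_i,\widehat\mu_i$. Then $\calW(\mu_i,\widehat\mu_i)=\int|F_i-\widehat F_i|\,dx\le l\,\|F_i-\widehat F_i\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} states that $\PP(\|F_i-\widehat F_i\|_\infty>t)\le2e^{-2nt^2}$ for all $t>0$. Take $t=\sqrt{\log(2d/\delta)/(2n)}$ and a union bound over $i$.
\end{proof}

\section{Proof of Theorem \ref{thm.lp}}\label{sect.proof_lp}

\begin{proof}[Proof of Theorem \ref{thm.lp}]
Write $P=I_{n,N}(\eps+\theta,h)$, $K=L+4D/\eps$ and $\beta=dlh/\tau$. Note that $\beta\ge dh$. We have $\rho_n(\pi^0)=\Delta_n\le\eps/2$, so Lemma \ref{lemma.concave} with $V=I_n$ and $r=\eps/2$ gives
\begin{equation}\label{eq.lip}
|I_n(s)-I_n(\eps)|\le\frac{4D}{\eps}\,|s-\eps|,\qquad s\ge\eps/2 .
\end{equation}
By Lemma \ref{lemma.round} and \eqref{eq.triangle}, rounding $\pi^0$ produces an $h$-martingale on the grid with $\rho_n\le\eps/2+dh/2$. Thus the LP is feasible if $dh\le\eps+2\theta$.

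\emph{Upper bound.} Let $\bY$ be feasible for the LP, and let $\bZ$ be given by Lemma \ref{lemma.repair}. Then $\rho_n(\bZ)\le\eps+\theta+\beta$ and $\EE f(\bY)\le\EE f(\bZ)+L\beta$. By \eqref{eq.lip},
\[
P\le I_n(\eps+\theta+\beta)+L\beta\le I_n(\eps)+K(\theta+\beta).
\]

\emph{Lower bound.} Suppose that $dh\le\eps$. Let $\bX$ be feasible for $I_n(\eps-dh/2)$, and let $\bY$ be given by Lemma \ref{lemma.round}. Then $\rho_n(\bY)\le\eps$ and $\EE f(\bY)\ge\EE f(\bX)-Ldh/2$. By \eqref{eq.lip},
\[
P\ge I_n(\eps-dh/2)-Ldh/2\ge I_n(\eps)-Kdh/2\ge I_n(\eps)-K\beta .
\]
If instead $dh>\eps$ and the LP is feasible, then $I_n(\eps)-P\le2D\le K\beta$.
\end{proof}

\subsection{Proofs of the Lemmas Supporting Theorem \ref{thm.lp}}

\begin{proof}[Proof of Lemma \ref{lemma.round}]
Let $U_1,\dots,U_d$ be uniform on $[0,1]$, independent of each other and of $\bX$. If $X_i$ is a grid point, put $Y_i=X_i$. Otherwise let $u<X_i<v$ be its neighbors in $\Omega_i^{(N)}$, and put $Y_i=v$ if $U_i\le(X_i-u)/(v-u)$ and $Y_i=u$ if not. Then $\EE[Y_i\mid X_i]=X_i$ and $|Y_i-X_i|\le h$. Off the grid,
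\[
\EE\bigl[|Y_i-X_i|\bigm|X_i\bigr]=\frac{2(X_i-u)(v-X_i)}{v-u}\le\frac h2 .
\]
The process $\bY$ is adapted to $\calG_k=\sigma(X_1,U_1,\dots,X_k,U_k)$. By independence, $\EE[Y_{k+1}\mid\calG_k]=\EE[X_{k+1}\mid\calG_k]=X_k$, which is within $h$ of $Y_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma.repair}]
Let $A_k=\sum_{j<k}\bigl(\EE[Y_{j+1}\mid\bY_{1:j}]-Y_j\bigr)$. Then $(Y_k-A_k)_k$ is a martingale and $|A_k|\le(k-1)h$. With $\lambda=h/(h+\tau)$, define
\begin{equation}\label{eq.repair}
Z_k=(1-\lambda)(Y_k-A_k)+\lambda x_*=(1-\lambda)Y_k+\lambda\Bigl(x_*-\frac{\tau}{h}A_k\Bigr).
\end{equation}
The first expression shows that $\bZ$ is a martingale. In the second, $x_*-\tau A_k/h$ is within $(k-1)\tau$ of $x_*$, so it lies in $\Omega_k$. Hence $Z_k\in\Omega_k$ by convexity, and $|Z_k-Y_k|\le\lambda l\le lh/\tau$.
\end{proof}

\section{Proofs of Theorem \ref{thm.noncompact} and Proposition \ref{prop.counter}}\label{sect.proof_noncompact}

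\begin{proof}[Proof of Theorem \ref{thm.noncompact}]
We first find a substitute for $\pi^0$ inside the box. Let $\bX\sim\pi^0$, let $T$ be the point of $[-R/2,R/2]$ nearest to $X_d$, and put $X_k'=\EE[T\mid\bX_{1:k}]-\EE T$. Then $\bX'$ is a centered martingale with $|X_k'|\le R$. Since $\EE X_d=0$,
\[
X_k-X_k'=\EE[X_d-T\mid\bX_{1:k}]-\EE[X_d-T].
\]
Hence $\rho(\bX')\le2d\,\EE|X_d-T|=\kappa(R)\le\eps/4$, and $\rho_n(\bX')\le\eps/2$. In place of the bound on $f$ we use
\begin{equation}\label{eq.growth}
|\EE_\pi f(\bX)|\le|f(\mathbf 0)|+L\Bigl(\sum_i\int|x|\,d\mu_i+\rho(\pi)\Bigr)=D+L\bigl(\rho(\pi)-2\eps\bigr).
\end{equation}
The centered martingale laws on the box form a convex set. By \eqref{eq.growth} and the existence of $\bX'$, Lemma \ref{lemma.concave} applies to both $I^R$ and $I_n^R$ with $r=\eps/2$. The first assertion follows as in \eqref{eq.sandwich}, and \eqref{eq.lip} holds for $I_n^R$.

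The proof of Theorem \ref{thm.lp} now applies, with $\bX'$ in place of $\pi^0$, $x_*=0$ and $\tau=R$. Both constructions preserve centering: rounding keeps the means, and \eqref{eq.repair} gives a martingale with $Z_1=(1-\lambda)Y_1$. Only the last line changes. If $dh>\eps$ and the LP is feasible, \eqref{eq.growth} gives $I_n^R(\eps)-P\le2D+L\theta\le K(\theta+\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.counter}]
For $|x|\le dR$ we have $(|x|-2)_+\le\bigl(1-\frac1{dR-1}\bigr)(|x|-1)_+$. The function $(|x|-1)_+$ is $1$-Lipschitz and vanishes at $\pm1$, so its integral under $\pi_d$ is at most $\calW(\pi_d,\mu_d)$. Hence $I^R(\eps)\le\eps-\eps/(dR-1)$.

For $M\ge3$, let $S$ equal $M$ with probability $\eps/(M-1)$, equal $-1$ with probability $\eps/2$, and equal $1$ otherwise. Then $\EE S=1$. If $\xi$ is an independent uniform sign, $\bX=(\xi,\dots,\xi,\xi S)$ is a centered martingale. As $\xi\operatorname{sign}(S)$ has law $\mu_d$, we get $\rho(\bX)\le\EE|S-\operatorname{sign}(S)|=\eps$. Finally, $\EE f(\bX)=\eps(M-2)/(M-1)$. Letting $M\to\infty$ gives $\bI(\eps)\ge\eps$.
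\end{proof}

\end{document}
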